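\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite,enumitem}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\DeclareMathOperator{\trace}{trace}
\DeclareMathOperator{\blkdiag}{blkdiag}
\DeclareMathOperator{\Cov}{Cov}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\t}{^{\mathsf T}}
\newcommand{\bS}{\bar{\Sigma}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cZ}{\mathcal{Z}}

\begin{document}

\title{Exact Covariance Steering with Affine Control under Half-Space Chance Constraints:\\ Convex Approximations and Their Limits}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider steering a discrete-time linear Gaussian system exactly to a prescribed mean and covariance under half-space chance constraints, using affine controllers that may inject Gaussian dither.
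We show that deciding feasibility is NP-hard with two states and one input, and we determine how well the problem can be approximated.
For a feasible problem without process noise, one semi-definite program and a closed-form correction meet the target exactly, at no more than twice the optimal cost, with the quantiles in the constraints divided by $\sqrt2$. Any smaller divisor is NP-hard to achieve.
Against controllers for which process noise makes up at most a fraction $\theta^2<1$ of the target covariance, the divisor is $\sqrt{2/(1-\theta)}$, which is optimal up to a logarithmic factor unless $\mathrm{P}=\mathrm{NP}$.
If every terminal state can be reached along trajectories that the constraints do not see, a second program keeps the quantiles intact and approximates the cost within a ratio of two Gramians. Any smaller ratio is NP-hard to guarantee.
\end{abstract}

\begin{IEEEkeywords}
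Covariance steering, chance constraints, semi-definite program, hardness of approximation.
\end{IEEEkeywords}

\section{Introduction}

Covariance control began with the assignment of a stationary state covariance by feedback~\cite{hotz}. Its finite-horizon version asks for a controller that takes one Gaussian distribution to another~\cite{chen}.
In discrete time, Liu, Rapakoulias, and Tsiotras~\cite{liu} settled the problem without path constraints. Under invertibility and reachability assumptions, they showed that the optimal control exists, is unique and affine, splits into a mean part and a covariance part, and can be computed from a semi-definite program (SDP). They left chance constraints, which couple the two parts, to future work.

Existing methods for chance constraints give up one of two things.
The first group replaces the terminal covariance equality by an upper bound~\cite{bakolas,okamoto}. The problem is then convex in the closed-loop response~\cite{skaf,dokania}, and its solution can be realized without memory~\cite{markov}, but the prescribed distribution need not be reached.
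The second group gives up global guarantees. The equality is retained in~\cite{rap}, and the chance constraints are linearized at a reference covariance chosen by the user. Sequential methods, such as~\cite{pilip,sqrt}, update a linearization and aim at a local optimum.

It has thus remained unclear whether the exact solution of~\cite{liu} extends to chance constraints and, if it does not, how conservative an efficient method has to be. We answer both questions for affine controllers and half-space constraints.

Our contributions are as follows.
First, we give an SDP whose solution can be corrected in closed form so as to meet the terminal covariance exactly (Theorem~\ref{thm:margin}). Without process noise, the quantiles are divided by $\sqrt2$ and the cost is at most doubled, for any dimension, horizon, and number of constraints. Against controllers whose process noise makes up at most a fraction $\theta^2<1$ of the target, $2$ is replaced by $2/(1-\theta)$. The idea is to constrain two regressions of the trajectory at once, one on the disturbances and one on the terminal state.
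Second, under a reachability condition, we give an SDP that leaves the quantiles intact and approximates the cost within a ratio $\rho$ of two Gramians (Theorem~\ref{thm:cost}).
Third, we prove that, unless $\mathrm{P}=\mathrm{NP}$, no polynomial-time algorithm improves on $\sqrt2$ or on $\rho$, and none improves on $\sqrt{2/(1-\theta)}$ by more than a logarithmic factor (Theorem~\ref{thm:hard}). These bounds use systems of growing dimension.
Finally, we show that exact feasibility is NP-hard, and that uniqueness fails, already with two states and one input (Theorem~\ref{thm:two}).

We are not aware of earlier approximation guarantees or hardness results for this problem. Measuring conservativeness by a scaling factor follows robust optimization~\cite{bental}. The passage from two-prover games to polytopes in Lemma~\ref{lem:gap} adapts an idea from~\cite{bellare,brieden}.

Section~\ref{sec:prob} states the problem. The two convex programs are developed in Section~\ref{sec:convex} and the lower bounds in Section~\ref{sec:hard}. Section~\ref{sec:example} works out an example. Two proofs are deferred to the Appendices.

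\section{Problem Formulation}\label{sec:prob}

Consider the system
\begin{equation}\label{sys}
x_{k+1}=A_kx_k+B_ku_k+D_kw_k,\qquad x_0=\bar\mu_0+S_0\xi,
\end{equation}
for $k=0,1,\ldots,N-1$, where $x_k\in\R^n$ and $\xi,w_0,\ldots,w_{N-1}$ are independent standard Gaussian vectors. The input dimension may depend on $k$. A controller is called \emph{exact} if
\begin{equation}\label{target}
\E[x_N]=\bar\mu_N,\qquad \Cov(x_N)=\bS_N .
\end{equation}
Throughout, we make the following assumption, also made in~\cite{liu}.

\begin{assumption}\label{asm:target}
$\bS\triangleq\bS_N-D_{N-1}D_{N-1}\t\succ0$.
\end{assumption}

No input can respond to $w_{N-1}$. We therefore set $D_{N-1}=0$ and take $\bS$ as the target covariance.

Let $z\triangleq(x_0,u_0,\ldots,x_{N-1},u_{N-1},x_N)$, and let $T$ be the matrix with $Tz=x_N$. The cost is
\begin{equation}\label{cost}
J\triangleq\E\Big[\sum_{k=0}^{N-1}x_k\t Q_kx_k+u_k\t R_ku_k\Big]=\E[z\t\cQ z],
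\end{equation}
where $Q_k\succeq0$ and $R_k\succ0$.

A controller is \emph{affine} if each $u_k$ is an affine function of $\xi,w_0,\ldots,w_{k-1}$ and of an independent standard Gaussian vector $\eta$, called the dither. Controllers below are affine, so $z$ is Gaussian.

We impose finitely many chance constraints $\mathbb{P}(a_j\t z\le b_j)\ge1-\epsilon_j$, where $0<\epsilon_j<1/2$ and each $a_j\t z$ involves a single pair $(x_k,u_k)$ with $k<N$. Let $\beta_j>0$ be the standard Gaussian quantile of level $1-\epsilon_j$, and let $\sigma(\cdot)$ denote standard deviation. For $\alpha>0$, a controller is \emph{$\alpha$-feasible} if it is exact and
\begin{equation}\label{chance}
a_j\t\E[z]+\frac{\beta_j}{\alpha}\,\sigma(a_j\t z)\le b_j\quad\text{for all } j.
\end{equation}
For $\alpha=1$, \eqref{chance} is equivalent to the chance constraints, and we simply say \emph{feasible}.

\textbf{Exact Chance-Constrained Covariance Steering Problem:}
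Minimize \eqref{cost} over all feasible affine controllers. The infimum is denoted by $J^*$.

We use the closed-loop parametrization~\cite{skaf}. Let $w\triangleq(w_0,\ldots,w_{N-1})$ and $\omega\triangleq(\xi,w)$. Then \eqref{sys} reads $\cA z=(\bar\mu_0,0,\ldots,0)+\cD\omega$, where $\cA z$ lists $x_0$ and the vectors $x_{k+1}-A_kx_k-B_ku_k$, and $\cD\triangleq\blkdiag(S_0,D_0,\ldots,D_{N-1})$. Define
\begin{align*}
\cM&\triangleq\{\bar z \mid \cA\bar z=(\bar\mu_0,0,\ldots,0),\ T\bar z=\bar\mu_N\},\\
\cC&\triangleq\{\Psi \mid \cA\Psi=\cD,\ \Psi\text{ is causal}\},\qquad \cZ\triangleq\ker\cA .
\end{align*}
Here causal means that the block from $w_i$ to $u_k$ vanishes for $i\ge k$. The space $\cZ$ consists of the noise-free trajectories that start at zero. Exact affine controllers correspond to the representations
\begin{equation}\label{rep}
z=\bar z+\Psi\omega+H\eta,\qquad T(\Psi\Psi\t+HH\t)T\t=\bS,
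\end{equation}
with $\bar z\in\cM$, $\Psi\in\cC$, and $\cA H=0$.

We write $\Psi=[F\ \ G]$, so that $\Psi\omega=F\xi+Gw$. The controller has \emph{noise share at most $\theta^2$} if
\begin{equation}\label{share}
TGG\t T\t\preceq\theta^2\bS .
\end{equation}
Every exact controller satisfies \eqref{share} with $\theta=1$. Without process noise, it does so with $\theta=0$.

\begin{remark}
Neither memory nor access to $\omega$ is needed for implementation. As in~\cite[Proposition~6]{liu}, let $K_k\triangleq\Cov(u_k,x_k)\Cov(x_k)^{+}$, where $(\cdot)^+$ is the pseudo-inverse. Let $\nu_k$ be independent centered Gaussian vectors with covariances $\Cov(u_k)-K_k\Cov(x_k)K_k\t$. By induction on $k$, the feedback $u_k=\E[u_k]+K_k(x_k-\E[x_k])+\nu_k$ reproduces the distribution of every pair $(x_k,u_k)$ and of $x_N$. It therefore preserves \eqref{target}--\eqref{chance}.
\end{remark}

\section{Convex Approximations}\label{sec:convex}

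\subsection{Relaxing the Quantiles}

The first program has variables $\bar z$, $\Psi$, and a matrix $C$ that stands for $\Cov(z,x_N)$. For a vector or matrix $Y$, let
\[
\phi(Y)\triangleq\max\big\{\|\Psi\t Y\|_F,\ \|\bS^{-\frac12}C\t Y\|_F\big\},
\]
which is convex in $(\Psi,C)$. Given $\theta\in[0,1]$, consider
\begin{subequations}\label{P1}
\begin{align}
\min_{\bar z\in\cM,\,\Psi\in\cC,\,C}\quad&\bar z\t\cQ\bar z+\phi(\cQ^{\frac12})^2\\
\text{such that}\quad&\cA C=\cD\Psi\t T\t,\quad TC=\bS,\label{P1-lin}\\
&T\Psi\Psi\t T\t\preceq\bS,\quad TGG\t T\t\preceq\theta^2\bS,\label{P1-term}\\
&a_j\t\bar z+\beta_j\,\phi(a_j)\le b_j\quad\text{for all }j.\label{P1-chance}
\end{align}
\end{subequations}
By Schur complements, \eqref{P1} is an SDP.

\begin{theorem}\label{thm:margin}
Let Assumption~\ref{asm:target} hold, and let $\theta\in[0,1]$.
\begin{enumerate}[label=\roman*)]
\item If some feasible affine controller has cost $J$ and noise share at most $\theta^2$, then \eqref{P1} has a feasible point of value at most $J$.
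\item Let $\theta<1$ and $\alpha\triangleq\sqrt{2/(1-\theta)}$. For every feasible point of \eqref{P1}, of value $V$, the controller \eqref{repair} below is $\alpha$-feasible and has cost at most $\alpha^2V$.
\item Let $0<\varepsilon<1$ and $\alpha\triangleq\sqrt{1+4/\varepsilon}$. Every feasible point of \eqref{P1}, of value $V$, yields an affine controller of cost at most $\alpha^2V$ that satisfies \eqref{chance}, $\E[x_N]=\bar\mu_N$, and $(1-\varepsilon)\bS\preceq\Cov(x_N)\preceq\bS$.
\end{enumerate}
In particular, if there is no process noise and the problem is feasible, a minimizer of \eqref{P1} yields a $\sqrt2$-feasible controller of cost at most $2J^*$.
\end{theorem}

\begin{remark}
To satisfy the original chance constraints, one solves \eqref{P1} with $\alpha\beta_j$ in place of $\beta_j$. For $\theta<1$, this either produces a feasible controller or proves that no controller with noise share at most $\theta^2$ is feasible for the quantiles $\alpha\beta_j$. Neither controllability nor invertibility of $A_k$ is required.
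\end{remark}

\begin{remark}
Once $\bar z$ is fixed, \eqref{chance} is a linear bound on the covariance of $(x_k,u_k)$. The SDP of~\cite{liu}, with these bounds added, then gives the best $\alpha$-feasible controller with mean $\bar z$. In this sense, \eqref{P1} restores the separation of mean and covariance steering up to the factor $\alpha$.
\end{remark}

We now describe the correction. Given a feasible point of \eqref{P1}, let
\begin{gather*}
X\triangleq T\Psi=[X_F\ \ X_G],\qquad \Delta\triangleq\bS-XX\t\succeq0,\\
\Omega\triangleq X_FX_F\t,\qquad Z\triangleq C-\Psi X\t .
\end{gather*}
It follows from $\cA\Psi=\cD$ and \eqref{P1-lin} that
\begin{equation}\label{Z}
\cA Z=0,\qquad TZ=\Delta .
\end{equation}
Thus, the difference between the two regressions consists of noise-free trajectories whose endpoints form the missing covariance. For $\theta<1$, \eqref{P1-term} gives
\begin{equation}\label{Mbound}
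2\Omega+\Delta=\Omega+\bS-X_GX_G\t\succeq\Omega+(1-\theta^2)\bS\succ0 .
\end{equation}
Let $M\triangleq(2\Omega+\Delta)^{-1}$. Since $M^{-1}\succeq\Omega$, we have $M-M\Omega M\succeq0$. Define
\begin{equation}\label{repair}
\begin{aligned}
z&=\bar z+\Psi\omega+Z\zeta,\\
\zeta&\triangleq MX_F\xi+(M-M\Omega M)^{\frac12}\eta .
\end{aligned}
\end{equation}
This is the trajectory of an affine controller, because $\cA Z=0$ and $\zeta$ is available at time $0$.

\begin{lemma}\label{lem:repair}
For $\theta<1$, the controller \eqref{repair} is exact, and
\begin{equation}\label{covbound}
\Cov(z)\preceq\Psi\Psi\t+(C-GX_G\t)M(C-GX_G\t)\t .
\end{equation}
\end{lemma}

\begin{proof}
We have $\Cov(\zeta)=M$, $\Cov(\zeta,\xi)=MX_F$, and $\Cov(\zeta,w)=0$. By \eqref{Z}, $x_N-\bar\mu_N=X_F\xi+X_Gw+\Delta\zeta$. Hence,
\begin{align*}
&\Cov(x_N)-XX\t=\Delta M\Omega+\Omega M\Delta+\Delta M\Delta\\
&\qquad=\tfrac12\Delta M(2\Omega+\Delta)+\tfrac12(2\Omega+\Delta)M\Delta=\Delta,
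\end{align*}
which proves exactness. Next, substituting the definition of $Z$,
\[
z-\bar z=F(\xi-X_F\t\zeta)+Gw+(C-GX_G\t)\zeta .
\]
The vectors $\xi-X_F\t\zeta$, $w$, and $\zeta$ are uncorrelated, since $\Cov(\xi-X_F\t\zeta,\zeta)=X_F\t M-X_F\t M=0$. The first of them has covariance $I-X_F\t MX_F\preceq I$. This gives \eqref{covbound}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:margin}]
i) Write the controller as in \eqref{rep}, and let $C\triangleq\Cov(z,x_N)=(\Psi\Psi\t+HH\t)T\t$. Then \eqref{P1-lin} and \eqref{P1-term} hold. Both $\Psi\Psi\t$ and $C\bS^{-1}C\t$ are covariances of conditional expectations of $z$, so both are bounded by $\Cov(z)$. Hence $\phi(Y)^2\le\trace(Y\t\Cov(z)Y)$ for all $Y$. This gives \eqref{P1-chance} and the bound on the value.

ii) By \eqref{Mbound}, $M\preceq(1-\theta^2)^{-1}\bS^{-1}$. By \eqref{P1-term}, the spectral norm of $\bS^{-\frac12}X_G$ is at most $\theta$. Thus \eqref{covbound} implies
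\begin{align*}
&\trace(Y\t\Cov(z)Y)\\
&\quad\le\|\Psi\t Y\|_F^2+\frac{\big(\|\bS^{-\frac12}C\t Y\|_F+\theta\|G\t Y\|_F\big)^2}{1-\theta^2}\\
&\quad\le\Big(1+\frac{1+\theta}{1-\theta}\Big)\phi(Y)^2=\alpha^2\phi(Y)^2 .
\end{align*}
Taking $Y=a_j$ and using \eqref{P1-chance} gives \eqref{chance}. Taking $Y=\cQ^{\frac12}$ bounds the cost.

iii) In \eqref{repair}, use $\zeta\triangleq(\Delta+\varepsilon\bS)^{-\frac12}\eta$ instead. Then
\[
\bS-\Cov(x_N)=\Delta-\Delta(\Delta+\varepsilon\bS)^{-1}\Delta .
\]
After congruence by $\bS^{-\frac12}$, this matrix has eigenvalues $\lambda\varepsilon/(\lambda+\varepsilon)\in[0,\varepsilon]$, where $\lambda$ runs over the eigenvalues of $\bS^{-\frac12}\Delta\bS^{-\frac12}$. Moreover, $\Cov(\zeta)\preceq\varepsilon^{-1}\bS^{-1}$ and $\|\bS^{-\frac12}Z\t Y\|_F\le2\phi(Y)$. Hence $\trace(Y\t\Cov(z)Y)\le(1+4/\varepsilon)\phi(Y)^2$, and we conclude as in ii).

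Since $R_k\succ0$, the objective of \eqref{P1} has compact sublevel sets on the feasible set. A minimizer therefore exists whenever \eqref{P1} is feasible, and the last claim follows from i) and ii) with $\theta=0$.
\end{proof}

\begin{remark}
The proof applies to any cost of the form $\E\|Y\t z-c\|^2$. Under the hypotheses of~\cite[Theorem~1]{liu}, the completion of squares in that paper writes the cost of every exact controller as the unconstrained optimum plus a term of this form. If that term is used in \eqref{P1}, the factor $\alpha^2$ applies only to the excess over the unconstrained optimum.
\end{remark}

\subsection{Keeping the Quantiles}

We next allow no loss in \eqref{chance}. Let
\[
\cZ_0\triangleq\{z\in\cZ \mid a_j\t z=0\text{ for all }j\}
\]
be the trajectories that the constraints do not see. Since $R_k\succ0$, the form $\cQ$ is positive definite on $\cZ$. If the columns of $U$ are a basis of $\cZ$, define the Gramian
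\[
\Gamma\triangleq TU(U\t\cQ U)^{-1}U\t T\t .
\]
Define $\Gamma_0$ in the same way from a basis of $\cZ_0$.

\begin{assumption}\label{asm:free}
$T\cZ_0=\R^n$, that is, $\Gamma_0\succ0$.
\end{assumption}

Under Assumption~\ref{asm:free}, also $\Gamma\succ0$. We call $\rho\triangleq\lambda_{\max}(\Gamma_0^{-1}\Gamma)$ the \emph{Gramian ratio}. With $\Delta(\Psi)\triangleq\bS-T\Psi\Psi\t T\t$, consider
\begin{subequations}\label{P2}
\begin{align}
\min_{\bar z\in\cM,\,\Psi\in\cC}\ &\bar z\t\cQ\bar z+\trace(\Psi\t\cQ\Psi)+\trace\big(\Gamma^{-1}\Delta(\Psi)\big)\label{P2-cost}\\
\text{such that}\ \ &\Delta(\Psi)\succeq0,\\
&a_j\t\bar z+\beta_j\|\Psi\t a_j\|\le b_j\quad\text{for all }j .
\end{align}
\end{subequations}
This is the usual relaxation~\cite{okamoto}, except that the missing covariance is charged at the price $\Gamma^{-1}$. Adding a multiple of an equality constraint to the cost before relaxing it is a standard device~\cite{poljak}.

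\begin{theorem}\label{thm:cost}
Under Assumptions~\ref{asm:target} and~\ref{asm:free}, and for arbitrary process noise, \eqref{P2} is convex and its optimal value is at most $J^*$. Every feasible point of \eqref{P2}, of value $V$, yields a feasible affine controller of cost at most $\rho V$. If $\Delta(\Psi)=0$ at a minimizer, this controller is optimal.
\end{theorem}

\begin{proof}
Let $W\triangleq U(U\t\cQ U)^{-1}U\t T\t\Gamma^{-1}$. Then $TW=I$, $W\t\cQ W=\Gamma^{-1}$, and $W\t\cQ z=\Gamma^{-1}Tz$ for $z\in\cZ$. Expanding $(z-WTz)\t\cQ(z-WTz)\ge0$ gives
\begin{equation}\label{energy}
z\t\cQ z\ge(Tz)\t\Gamma^{-1}Tz\quad\text{for all }z\in\cZ .
\end{equation}
The quadratic part of \eqref{P2-cost} in $\Psi$ has the matrix $\cQ-T\t\Gamma^{-1}T$. The difference of two elements of $\cC$ has its columns in $\cZ$. Thus \eqref{energy} proves convexity of the objective, and the constraints are convex.

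Let \eqref{rep} be a feasible controller. Then $\Delta(\Psi)=THH\t T\t$, and $(\bar z,\Psi)$ is feasible for \eqref{P2}. Applying \eqref{energy} to the columns of $H$ gives $\trace(\Gamma^{-1}\Delta(\Psi))\le\trace(H\t\cQ H)$. So \eqref{P2-cost} is at most the cost of the controller.

Conversely, let $(\bar z,\Psi)$ be feasible for \eqref{P2}. Define $W_0$ from $\cZ_0$ as $W$ was defined from $\cZ$, and set $H\triangleq W_0\Delta(\Psi)^{\frac12}$. Then \eqref{rep} holds and $H\t a_j=0$ for all $j$, so the controller is feasible. Since $\Gamma_0^{-1}\preceq\rho\Gamma^{-1}$,
\[
\trace(H\t\cQ H)=\trace\big(\Gamma_0^{-1}\Delta(\Psi)\big)\le\rho\trace\big(\Gamma^{-1}\Delta(\Psi)\big).
\]
Applying \eqref{energy} on the range of $W_0$ shows that $\rho\ge1$. Hence the cost is at most $\rho V$. If $\Delta(\Psi)=0$, it equals $V$.
\end{proof}

\begin{remark}
Suppose that the constraints involve only $x_0,\ldots,x_t$ and $u_0,\ldots,u_{t-1}$. Then Assumption~\ref{asm:free} holds if the system is controllable from time $t$ to $N$. For instance, $A_k=B_k=R_k=I$ and $Q_k=0$ give $\rho\le N/(N-t)$. Without chance constraints, $\rho=1$ and \eqref{P2} is lossless.
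\end{remark}

\begin{remark}
The price $\Gamma^{-1}$ is suggested by Property~1 of~\cite{liu}. That property says that $z\t\cQ z+x_N\t\Pi_Nx_N$ is positive definite on $\cZ$, where $\Pi_N$ is the terminal value of the Riccati equation. This is equivalent to $\Pi_N\succ-\Gamma^{-1}$. Program \eqref{P2} uses the limiting weight.
\end{remark}

\section{Hardness of the Problem}\label{sec:hard}

In this section the data, including the quantiles, are rational. Programs \eqref{P1} and \eqref{P2} have polynomial size. When they have a strictly feasible point of polynomial bit size, a feasible point within any additive tolerance of the optimum can be found in polynomial time~\cite{gls}. The gains and dither covariances in Section~\ref{sec:convex} are rational in that point, so the terminal condition is met with no error. The next theorem limits what any other polynomial-time method can achieve.

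\begin{theorem}\label{thm:hard}
Fix a rational $\beta>0$, and let all quantiles equal $\beta$.
\begin{enumerate}[label=\roman*)]
\item Let $1\le\alpha<\sqrt2$. It is NP-hard to distinguish feasible instances from instances with no $\alpha$-feasible controller. This holds with $N=1$, no process noise, and initial and terminal covariances equal to $I$.
\item Let $d=2^r$ for an integer $r\ge1$, and let
\[
\theta^2=\frac{6d}{6d+1},\qquad 0<\alpha<\frac{\sqrt{d/6}}{2+r/2}.
\]
It is NP-hard to distinguish instances that have a feasible controller with noise share at most $\theta^2$ from instances with no $\alpha$-feasible controller.
\item Let $1\le\rho'<\rho$, with $\rho$ rational. It is NP-hard to approximate $J^*$ within the factor $\rho'$ on feasible instances with Gramian ratio $\rho$. This holds with $N=2$ and no process noise.
\end{enumerate}
\end{theorem}

\begin{remark}
For a general $\theta$ near $1$, apply ii) with the largest power of two satisfying $6d\le\theta^2/(1-\theta^2)$. This gives hardness for a factor of order $(1-\theta)^{-1/2}/\log\frac{1}{1-\theta}$, which matches Theorem~\ref{thm:margin} up to the logarithm. In particular, no constant factor is achievable for arbitrary process noise unless $\mathrm{P}=\mathrm{NP}$.
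\end{remark}

The systems in i) and iii) satisfy all hypotheses of~\cite[Theorem~1]{liu}. The exact problem is hard in fixed dimension as well.

\begin{theorem}\label{thm:two}
Fix a rational $\beta>0$. Deciding whether a feasible affine controller exists is NP-hard for time-varying systems with two states, one input, and at most two chance constraints per step, all with quantile $\beta$. In this class, the number of optimal closed loops can be finite and exponential in $N$.
\end{theorem}

We first set up a reduction common to the three parts of Theorem~\ref{thm:hard}, then apply it, and lastly prove Theorem~\ref{thm:two}.

\subsection{A Common Reduction}

Let $\mathcal S_d$ be the probability simplex in $\R^d$, with vertices $e_1,\ldots,e_d$ and center $\bar s$.

\begin{lemma}\label{lem:gap}
Fix an integer $d\ge2$ and a rational $\delta\in(0,1)$. Given a polytope $\mathcal P\subseteq[0,1]^\ell$, described by inequalities, and affine maps $s_1,\ldots,s_m$ that send $\mathcal P$ into $\mathcal S_d$, it is NP-hard to distinguish the following cases.
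\begin{itemize}
\item Yes: for some $p\in\mathcal P$, every $s_i(p)$ is a vertex of $\mathcal S_d$.
\item No: $\sum_{i=1}^m\|s_i(p)-\bar s\|^2\le\delta m$ for all $p\in\mathcal P$.
\end{itemize}
This remains true if a point $p^\circ$ is given that satisfies the inequalities strictly and for which all $s_i(p^\circ)$ have positive entries.
\end{lemma}

\begin{proof}
See Appendix~A.
\end{proof}

A \emph{cell} consists of
\begin{itemize}
\item a system \eqref{sys} with a target, where $\bar\mu_0=\bar\mu_N=0$;
\item finitely many outputs $y_g$, linear in $(x_k,u_k)$ for one fixed $k$;
\item $d$ exact zero-mean controllers, called \emph{modes}, and rational numbers $\tau_{gh}\ge0$ such that $\sigma(y_g)\le\tau_{gh}$ under mode $h$.
\end{itemize}

Given a cell and an instance of Lemma~\ref{lem:gap}, take $m$ copies of the cell with independent disturbances, and let $y_{ig}$ be the outputs of copy $i$. At time $k$, add an input $p\in\R^\ell$ that does not affect the state. Let
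\[
t_{ig}(p)\triangleq\delta+\sum_{h=1}^d\tau_{gh}\,s_{ih}(p).
\]
Impose as chance constraints, with quantile $\beta$, the inequalities that describe $\mathcal P$ and the inequalities
\begin{equation}\label{pair}
\pm\,y_{ig}/\beta-t_{ig}(p)\le0\quad\text{for all }i,g .
\end{equation}
For a fixed cell, this steering problem is constructed in polynomial time.

\begin{lemma}\label{lem:cell}
In the Yes case, some feasible controller uses a deterministic $p\in\mathcal P$ and runs one mode in each copy. In either case, every $\alpha$-feasible controller satisfies $\bar p\triangleq\E[p]\in\mathcal P$ and
\begin{equation}\label{budget}
\sigma(y_{ig})\le\alpha\,t_{ig}(\bar p)\quad\text{for all }i,g .
\end{equation}
\end{lemma}

\begin{proof}
In the Yes case, choose $p$ with $s_i(p)=e_{h(i)}$ for all $i$, and run mode $h(i)$ in copy $i$, with independent dithers. Then $\E[y_{ig}]=0$ and $\sigma(y_{ig})\le t_{ig}(p)$, so the chance constraints \eqref{pair} hold.

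For an $\alpha$-feasible controller, \eqref{chance} gives $\bar p\in\mathcal P$. Adding the two instances of \eqref{chance} that come from \eqref{pair} gives
\[
\frac\beta\alpha\Big[\sigma\Big(\frac{y_{ig}}\beta-t_{ig}(p)\Big)+\sigma\Big(\frac{y_{ig}}\beta+t_{ig}(p)\Big)\Big]\le2\,t_{ig}(\bar p).
\]
By the triangle inequality, the bracket is at least $2\sigma(y_{ig})/\beta$.
\end{proof}

For $d=2$ we write $s=(s^+,s^-)$. Since $\|s\|^2=\frac12+\|s-\bar s\|^2$ on $\mathcal S_2$, and $\delta<1$,
\begin{equation}\label{two}
(2s^++\delta)^2+(2s^-+\delta)^2\le2+4\|s-\bar s\|^2+6\delta .
\end{equation}

\subsection{Proof of Theorem~\ref{thm:hard}}

\emph{Part i).} The cell is the scalar system $x_1=x_0+u_0$, with initial and target variance $1$. Its outputs are
\[
y_+\triangleq2x_0+u_0=x_1+x_0,\qquad y_-\triangleq u_0=x_1-x_0 .
\]
Its two modes are $x_1=x_0$ and $x_1=-x_0$, so we can take $t_{i\pm}=2s_i^\pm+\delta$. Yes instances are feasible by Lemma~\ref{lem:cell}.

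Suppose that a No instance has an $\alpha$-feasible controller. Choose a copy $i$ with $\|s_i(\bar p)-\bar s\|^2\le\delta$. Exactness, the parallelogram law, \eqref{budget}, and \eqref{two} give
\[
4=\sigma(y_{i+})^2+\sigma(y_{i-})^2\le\alpha^2(2+10\delta).
\]
Since $\alpha^2<2$, this is impossible if $\delta$ was chosen small enough.

\emph{Part ii).} The cell is constructed and analyzed in Appendix~B.

\emph{Part iii).} The cell is the scalar system
\[
x_0=\delta\xi,\qquad x_1=x_0+u_0,\qquad x_2=x_1+u_1,
\]
with target variance $1$ and cost $\E[u_0^2/(\rho-1)+u_1^2]$. Let $\kappa\triangleq1-1/\rho$. The outputs are $y_\pm\triangleq\kappa\xi\pm u_0$, which are linear in $(x_0,u_0)$. The two modes are
\[
u_0=\pm\kappa\xi,\qquad u_1=(\pm1/\rho-\delta)\xi .
\]
They give $x_2=\pm\xi$, and we can take $t_{i\pm}=2\kappa s_i^\pm+\delta$. We give $p$ the cost $(\delta/\ell)\E\|p\|^2$.

In the resulting problem, $\Gamma=\rho I$. Trajectories in $\cZ_0$ have $u_0=0$ in every copy, while $u_1$ is free. Thus $\Gamma_0=I$, and the Gramian ratio is $\rho$. The problem is always feasible: take $p=p^\circ$, let $u_0=\kappa(s_i^+-s_i^-)\xi$ in copy $i$, and choose $u_1$ so that $x_2=\xi$.

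In the Yes case, Lemma~\ref{lem:cell} gives
\begin{equation}\label{yes}
J^*\le m\Big[\frac{\rho-1}{\rho^2}+\Big(\frac1\rho+\delta\Big)^2\Big]+\delta\le m\Big(\frac1\rho+4\delta\Big).
\end{equation}
In the No case, take any feasible controller, and let $u_{i0},u_{i1}$ be the inputs of copy $i$. The parallelogram law and \eqref{budget} give
\begin{align*}
2\kappa^2+2\sigma(u_{i0})^2&\le t_{i+}(\bar p)^2+t_{i-}(\bar p)^2\\
&\le2\kappa^2+4\|s_i(\bar p)-\bar s\|^2+6\delta .
\end{align*}
Hence $\sum_i\sigma(u_{i0})^2\le5\delta m$. In each copy, $u_1=x_2-x_0-u_0$ and $\sigma(x_2)=1$. The triangle inequality, applied to the vector of all copies, yields
\[
\Big(\sum_i\sigma(u_{i1})^2\Big)^{\frac12}\ge\sqrt m\,\big(1-\delta-\sqrt{5\delta}\big).
\]
For small $\delta$, therefore, $J^*\ge m(1-\delta-\sqrt{5\delta})^2$. The ratio of this bound to \eqref{yes} tends to $\rho$ as $\delta\to0$, so it exceeds $\rho'$ for a small fixed $\delta$. \hfill$\square$

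\begin{remark}
The hardness does not come from a lack of strict feasibility. Set $p=p^\circ$ and, in copy $i$, average the matrices $(\Psi,C)$ of the modes with the weights $s_i(p^\circ)$. By convexity, the constraints that come from \eqref{pair} hold with slack at least $\delta$. The terminal inequalities are strict in i) and iii) because $|s_i^+-s_i^-|<1$, and in ii) because of \eqref{chol} and the positivity of the weights. Thus \eqref{P1} is strictly feasible in i) and ii), and \eqref{P2} is strictly feasible in iii).
\end{remark}

\begin{remark}
The constraints \eqref{pair} involve states and inputs together. With one more time step and additional states, the gaps in i) and ii) also hold for constraints on the state alone. Store each $a_j\t z$ in a new state that starts at zero, and constrain that state instead. In the added last step, actuate only the new states, without constraints or noise, and give them an independent standard Gaussian target.
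\end{remark}

\subsection{Proof of Theorem~\ref{thm:two}}

It is NP-complete to decide, for positive integers $c_0,\ldots,c_{m-1}$, whether $\sum_kc_ks_k=0$ for some signs $s_k\in\{-1,1\}$~\cite{garey}. Take the state $(y_k,v_k)$, with $y_0=0$ and $v_0=\xi/\beta$. For $k<m$, let
\[
y_{k+1}=y_k+c_ku_k,\qquad v_{k+1}=w_k/\beta,
\]
and impose $u_k-v_k\le1$ and $-u_k-v_k\le1$ as chance constraints. Let $N=m+1$, where the last step leaves the state unchanged. The target has mean zero and covariance $\beta^{-2}\blkdiag(\sum_kc_k^2,\,1)$.

With $s_k\triangleq\E[u_k]$, the two constraints read
\[
\beta\sigma(u_k-v_k)\le1-s_k,\qquad\beta\sigma(u_k+v_k)\le1+s_k .
\]
By the triangle inequality, the left-hand sides sum to at least $2\beta\sigma(v_k)=2$. So both constraints are equalities, and $u_k-s_k$ lies on the segment from $-v_k$ to $v_k$ in $L^2$. Therefore, the constraints hold if and only if
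\[
u_k=s_k(1+v_k),\qquad|s_k|\le1 .
\]
In that case, $y_N$ is independent of $v_N$ and has mean $\sum_kc_ks_k$ and variance $\beta^{-2}\sum_kc_k^2s_k^2$. The target is met if and only if every $s_k$ is $\pm1$ and $\sum_kc_ks_k=0$. This proves NP-hardness.

With $Q_k=0$ and $R_k=1$, the optimal last input is zero, and all these sign vectors have the same cost. For $c_k\equiv1$ and even $m$, there are $\binom{m}{m/2}$ of them. \hfill$\square$

\section{Illustrative Example}\label{sec:example}

The following example shows why \eqref{P1} needs the variable $C$. Let $x_1=x_0+u$, where $x_0=\xi/2$, and let the target have mean $0$ and variance $1$. A second input $p$ buys actuator range through the chance constraints $\pm u/\beta\le p$, both with quantile $\beta$. The cost is $\E[u^2+p^2]$.

With the terminal equality relaxed to an upper bound, the optimum is $u=p=0$. One might keep these means and then redesign the covariance so as to meet the target. However, \eqref{chance} implies $\sigma(u)\le\alpha\E[p]=0$, so this fails for every $\alpha$.

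In \eqref{P1}, let $X=T\Psi\in[-1,1]$ be the response of $x_1$ to $\xi$. The entry of $\Psi$ for $u$ is $X-\frac12$. By \eqref{P1-lin}, the entry of $C$ for $u$ is $1-\frac X2$. Adding the two constraints \eqref{P1-chance} gives
\[
\E[p]\ge\max\big\{|X-\tfrac12|,\ 1-\tfrac X2\big\}\ge\tfrac12 .
\]
Similarly, $\phi(\cQ^{\frac12})\ge\frac12$. The minimum value is $\frac12$, attained at $X=1$ and $p=\frac12$. Here $Z=0$, and \eqref{repair} returns $u=x_0$. This controller is feasible and has cost $\frac12$, so it is optimal by Theorem~\ref{thm:margin}~i).

\section{Concluding Remarks}

Exact covariance steering is convex without chance constraints, and chance-constrained steering with affine control is convex without the terminal equality. We have shown that the two requirements together are NP-hard. Unless $\mathrm{P}=\mathrm{NP}$, the loss of $\sqrt2$ in the quantiles without process noise and the loss of $\rho$ in the cost under Assumption~\ref{asm:free} cannot be improved in polynomial time, and each is attained by a single SDP.

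Three questions remain. With process noise, our upper and lower bounds differ by a logarithmic factor. The best approximation factors in fixed dimension are not determined here. Finally, we make no claim about nonlinear controllers, for which \eqref{chance} no longer describes the violation probabilities.

\begin{thebibliography}{19}

\bibitem{hotz}
A.~Hotz and R.~E. Skelton, ``Covariance control theory,'' \emph{Int. J. Control}, vol.~46, pp. 13--32, 1987.

\bibitem{chen}
Y.~Chen, T.~T. Georgiou, and M.~Pavon, ``Optimal steering of a linear stochastic system to a final probability distribution, part {I},'' \emph{IEEE Trans. Autom. Control}, vol.~61, no.~5, pp. 1158--1169, 2016.

\bibitem{liu}
F.~Liu, G.~Rapakoulias, and P.~Tsiotras, ``Optimal covariance steering for discrete-time linear stochastic systems,'' \emph{IEEE Trans. Autom. Control}, vol.~70, no.~4, pp. 2289--2304, 2025, arXiv:2211.00618.

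\bibitem{bakolas}
E.~Bakolas, ``Finite-horizon covariance control for discrete-time stochastic linear systems subject to input constraints,'' \emph{Automatica}, vol.~91, pp. 61--68, 2018.

\bibitem{okamoto}
K.~Okamoto, M.~Goldshtein, and P.~Tsiotras, ``Optimal covariance control for stochastic systems under chance constraints,'' \emph{IEEE Control Syst. Lett.}, vol.~2, no.~2, pp. 266--271, 2018.

\bibitem{skaf}
J.~Skaf and S.~P. Boyd, ``Design of affine controllers via convex optimization,'' \emph{IEEE Trans. Autom. Control}, vol.~55, no.~11, pp. 2476--2487, 2010.

\bibitem{dokania}
T.~Dokania and Y.~K. Nakka, ``Exact and approximate convex reformulation of linear stochastic optimal control with chance constraints,'' 2026, arXiv:2603.19454.

\bibitem{markov}
N.~Kumagai and K.~Oguri, ``On the optimality of {M}arkovian policies for chance-constrained covariance steering,'' 2026, arXiv:2608.22589.

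\bibitem{rap}
G.~Rapakoulias and P.~Tsiotras, ``Discrete-time optimal covariance steering via semidefinite programming,'' in \emph{Proc. IEEE Conf. Decision Control}, 2023, pp. 1802--1807.

\bibitem{pilip}
J.~Pilipovsky and P.~Tsiotras, ``Computationally efficient chance constrained covariance control with output feedback,'' in \emph{Proc. IEEE Conf. Decision Control}, 2024, pp. 677--682.

\bibitem{sqrt}
N.~Kumagai and K.~Oguri, ``Square root-factorized covariance steering,'' 2026, arXiv:2601.22348.

\bibitem{bental}
A.~Ben-Tal and A.~Nemirovski, ``On tractable approximations of uncertain linear matrix inequalities affected by interval uncertainty,'' \emph{SIAM J. Optim.}, vol.~12, no.~3, pp. 811--833, 2002.

\bibitem{bellare}
M.~Bellare and P.~Rogaway, ``The complexity of approximating a nonlinear program,'' \emph{Math. Program.}, vol.~69, pp. 429--441, 1995.

\bibitem{brieden}
A.~Brieden, ``Geometric optimization problems likely not contained in {APX},'' \emph{Discrete Comput. Geom.}, vol.~28, pp. 201--209, 2002.

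\bibitem{poljak}
S.~Poljak, F.~Rendl, and H.~Wolkowicz, ``A recipe for semidefinite relaxation for $(0,1)$-quadratic programming,'' \emph{J. Global Optim.}, vol.~7, pp. 51--73, 1995.

\bibitem{gls}
M.~Gr\"otschel, L.~Lov\'asz, and A.~Schrijver, \emph{Geometric Algorithms and Combinatorial Optimization}. Springer, 1988.

\bibitem{garey}
M.~R. Garey and D.~S. Johnson, \emph{Computers and Intractability}. Freeman, 1979.

\bibitem{pcp}
S.~Arora, C.~Lund, R.~Motwani, M.~Sudan, and M.~Szegedy, ``Proof verification and the hardness of approximation problems,'' \emph{J. ACM}, vol.~45, no.~3, pp. 501--555, 1998.

\bibitem{raz}
R.~Raz, ``A parallel repetition theorem,'' \emph{SIAM J. Comput.}, vol.~27, no.~3, pp. 763--803, 1998.

\end{thebibliography}

\section*{Appendix~A}

This appendix proves Lemma~\ref{lem:gap}. We use the following consequence of the PCP theorem~\cite{pcp} and the parallel repetition theorem~\cite{raz}. For every $\delta>0$ there is an integer $K$ for which the following problem is NP-hard. One is given a bipartite graph with a set $\mathcal R_e\subseteq\{1,\ldots,K\}^2$ for each edge $e=(u,v)$. A labeling of the vertices satisfies $e$ if the labels of $u$ and $v$ form a pair in $\mathcal R_e$. One must distinguish the case where some labeling satisfies all edges from the case where none satisfies more than a fraction $\delta$ of them.

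\begin{proof}[Proof of Lemma~\ref{lem:gap}]
Let $p$ have a coordinate $p_v(a)$ for each vertex $v$ and label $a$, and a coordinate $p_e(a,b)$ for each edge $e=(u,v)$ and pair $(a,b)\in\mathcal R_e$. Define $\mathcal P$ by $p\ge0$ and
\begin{gather*}
\sum_ap_v(a)\le1,\qquad\sum_{(a,b)\in\mathcal R_e}p_e(a,b)\le1,\\
p_e(a,b)\le p_u(a),\qquad p_e(a,b)\le p_v(b).
\end{gather*}
Let the index $i$ run over all pairs $(e,f)$, where $f$ is a map from $\{1,\ldots,K\}^2$ to $\{1,\ldots,d\}$. The number of such maps is a constant. Define
\[
s_{e,f}(p)\triangleq\bar s+\sum_{(a,b)\in\mathcal R_e}p_e(a,b)\,\big(e_{f(a,b)}-\bar s\big).
\]
For $p\in\mathcal P$, this is a convex combination of $\bar s$ and vertices of $\mathcal S_d$. The point with $p_v(a)=1/(2K)$ and $p_e(a,b)=1/(4K^2)$ serves as $p^\circ$.

If a labeling satisfies all edges, let $p$ be the indicator vector of its labels and label pairs. Then every $s_{e,f}(p)$ is a vertex.

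Suppose now that no labeling satisfies more than a fraction $\delta$ of the edges, and let $p\in\mathcal P$. For uniformly random $f$, the vectors $e_{f(a,b)}-\bar s$ are independent and centered, with norm at most $1$. Hence,
\begin{align*}
\E_f\|s_{e,f}(p)-\bar s\|^2&\le\sum_{(a,b)\in\mathcal R_e}p_e(a,b)^2\\
&\le\sum_{(a,b)\in\mathcal R_e}p_u(a)\,p_v(b).
\end{align*}
Label the vertices independently, giving $v$ the label $a$ with probability at least $p_v(a)$. The last sum is at most the probability that $e$ is satisfied. Its average over the edges is therefore at most $\delta$.
\end{proof}

\section*{Appendix~B}

This appendix proves part ii) of Theorem~\ref{thm:hard}. Coordinates and unit vectors of $\R^d$ are now indexed from $0$ to $d-1$. Let
\[
\pi_k\triangleq1-\frac k{2d},\qquad\gamma_k^2\triangleq\frac{\pi_{k+1}}{\pi_k},\qquad c^2\triangleq\frac1{6d}.
\]

\emph{The cell.} The state is $(x,q)\in\R^d\times\R^d$, with $x_0=c\,\xi$ and $q_0=0$. For $k=0,\ldots,d-1$, the input and the noise are scalar, and
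\[
x_{k+1}=x_k+e_k(u_k+\gamma_kw_k),\qquad q_{k+1}=q_k+e_ku_k .
\]
The last step is $x_{d+1}=x_d$ and $q_{d+1}=q_d+u_d$, with $u_d\in\R^d$. The target covariance is $\blkdiag((1+c^2)I,\,I)$. The rational numbers $c^2$ and $\gamma_k^2$ are sums of four rational squares, so the cell can be written with rational matrices $S_0$ and $D_k$.

Outputs and modes are both indexed by the orthonormal Walsh basis of $\R^d$. Its vectors have entries $d^{-1/2}(-1)^{\langle a,k\rangle}$, where $0\le a<d$ and $\langle a,k\rangle$ is the inner product of the binary expansions. For a Walsh vector $g$, the output is $y_g\triangleq g\t q_d$. Note that $q_d=(u_0,\ldots,u_{d-1})$.

\emph{The modes.} For a Walsh vector $h$, let $L$ be lower triangular, with
\[
L_{kk}\triangleq\gamma_k,\qquad L_{ij}\triangleq-\frac{h_ih_j}{2\sqrt{\pi_j\pi_{j+1}}}\quad(i>j).
\]
Since $h_j^2=1/d$, a telescoping sum gives
\[
\sum_{j<k}\frac{h_j^2}{4\pi_j\pi_{j+1}}=\frac12\Big(\frac1{\pi_k}-1\Big).
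\]
Therefore, for $i>k$,
\begin{align*}
(LL\t)_{ik}&=\frac{h_ih_k}2\Big(\frac1{\pi_k}-1\Big)-\frac{h_ih_k}{2\pi_k}=-\frac{h_ih_k}2,\\
(LL\t)_{kk}&=\frac1{2d}\Big(\frac1{\pi_k}-1\Big)+\frac{\pi_{k+1}}{\pi_k}=1-\frac1{2d}.
\end{align*}
That is,
\begin{equation}\label{chol}
LL\t=I-\tfrac12hh\t .
\end{equation}
Let $\hat L$ be the strictly lower triangular part of $L$. Mode $h$ is the causal controller
\[
(u_0,\ldots,u_{d-1})=h\eta/\sqrt2+\hat Lw,\qquad u_d=\eta'-q_d,
\]
where $w=(w_0,\ldots,w_{d-1})$, and $\eta\in\R$ and $\eta'\in\R^d$ are independent dithers. It gives $x_{d+1}=c\,\xi+h\eta/\sqrt2+Lw$ and $q_{d+1}=\eta'$. By \eqref{chol}, it is exact, and its noise share is at most $1/(1+c^2)=\theta^2$.

\emph{The numbers $\tau_{gh}$.} Since $\pi_j\ge\frac12$ for $j\le d$, and $\|h\|=1$, under mode $h$ we have
\[
\sigma(y_g)\le\frac{|g\t h|}{\sqrt2}+\|\hat L\t g\|\le\frac{|g\t h|}{\sqrt2}+\max_j\Big|\sum_{i>j}g_ih_i\Big| .
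\]
For $g=h$, this is at most $\tau_{gg}\triangleq2$. For $g\ne h$, we have $g\t h=0$ and $g_ih_i=(-1)^{\langle a,i\rangle}/d$ for some $a\ne0$. Let $2^b$ be the largest power of two that divides $a$. The sequence $g_ih_i$ consists of consecutive blocks of length $2^{b+1}$, each having $2^b$ terms of either sign. Its tail sums are therefore at most $\tau_{gh}\triangleq2^b/d$ in absolute value. For fixed $g$, each $b\in\{0,\ldots,r-1\}$ occurs for $d/2^{b+1}$ vectors $h$. Hence,
\begin{equation}\label{tausum}
\sum_h\tau_{gh}=2+r/2 .
\end{equation}

\emph{The gap.} By Lemma~\ref{lem:cell}, a Yes instance has a feasible controller that runs independent modes, and its noise share is at most $\theta^2$.

Suppose that a No instance has an $\alpha$-feasible controller. Consider a copy $i$ with $\|s_i(\bar p)-\bar s\|^2\le\delta$. Every entry of $s_i(\bar p)$ is at most $1/d+\sqrt\delta$. In this copy, \eqref{budget} and \eqref{tausum} give, for all $g$,
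\begin{equation}\label{upper}
\sigma(y_g)\le\alpha\big[\delta+(2+r/2)(1/d+\sqrt\delta)\big].
\end{equation}
On the other hand, coordinate $k$ of $x_{d+1}$ is $c\,\xi_k+u_k+\gamma_kw_k$, and $w_k$ is independent of $c\,\xi_k+u_k$ by causality. Exactness forces
\[
\sigma(c\,\xi_k+u_k)^2=1+c^2-\gamma_k^2\ge c^2+\frac1{2d}=4c^2,
\]
so $\sigma(u_k)\ge c$ for every $k<d$. Since the Walsh basis is orthonormal,
\[
\sum_g\sigma(y_g)^2=\sum_{k<d}\sigma(u_k)^2\ge dc^2 .
\]
Thus $\sigma(y_g)\ge c=(6d)^{-1/2}$ for some $g$. As $\delta\to0$, the right-hand side of \eqref{upper} tends to $\alpha(2+r/2)/d<(6d)^{-1/2}$. A small fixed $\delta$ therefore gives a contradiction, which proves part ii). \hfill$\square$

\end{document}
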